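# A Short Proof That Higher-Order Cumulants Identify Causal Structure under a Latent Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Huang, Cai, Hao and Zhang (2024) showed that higher-order cumulants determine the causal relationship between two variables that share a latent confounder in a linear non-Gaussian model. Their proof estimates the shared components, and later proofs compute ranks of cumulant matrices. We give a proof that evaluates a single joint cumulant, whose arguments are chosen so that the sources cancel. It estimates no parameter, uses no matrix, and settles the existence and the direction of the edge together. At a fixed order of five or more, it needs only that the noise terms have nonzero cumulants of that order. When cumulants of all orders exist, it needs only that the noise terms are non-Gaussian.

## 1 Introduction

Two dependent variables may owe their dependence to a hidden common cause, to a direct effect, or to both. The Latent-Variable Linear Non-Gaussian Acyclic Model (LvLiNGAM) of Hoyer et al. (2008) is a standard setting for separating these explanations. Its basic instance has two observed variables $X,Y$ and one confounder $L$, with three possible structures: $X\to Y$, $Y\to X$, or no edge. The main theorem of Chen et al. (2024, Theorem 4.4) says that higher-order cumulants tell them apart.

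Several routes to this conclusion are known. Chen et al. (2024) test for an edge, solve a quadratic for two ratios of mixing coefficients, recover the third cumulants of the shared components, and subtract them. Schkoda, Robeva and Drton (2024) use rank conditions that hold for generic parameters, and Cai and Hara (2026) build on these. The shortest earlier cumulant argument we know is that of Chen et al. (2025). It factors two $3\times3$ matrices of fifth-order cumulants through a Vandermonde-type matrix and compares their ranks. All these arguments need prescribed cumulants of the sources to be nonzero, which non-Gaussianity does not ensure. With uniform sources, for example, every cumulant of order three or five is zero. Salehkaleybar et al. (2020) work with the whole distribution and need no moments, but they invoke the uniqueness theorem of overcomplete independent component analysis (Eriksson and Koivunen 2004).

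We ask only one question: is $X$ a cause of $Y$? Asking it again with the variables exchanged gives the structure. To answer it, we show that every model has two numbers $a,b$ such that, for all $u,v$ and every order $n\ge5$,

$$
\mathrm{Cum}(X-aY,\;X-bY,\;X-uY,\;X-vY,\;X,\dots,X)=
\begin{cases}0&\text{if }X\to Y,\\ \mathcal C_n(E_X)&\text{otherwise,}\end{cases}
$$

where $\mathcal C_n(E_X)$ is the $n$-th cumulant of the noise of $X$. Suppose that a model with the edge $X\to Y$ and a model without it produce the same cumulants. Take $(a,b)$ from the first model, and let $(u,v)$ be the corresponding pair from the second. The first model gives the value $0$. Since a cumulant is symmetric in its arguments, the second gives its own $\mathcal C_n(E_X)$. That noise term therefore has no nonzero cumulant beyond order four, so it is Gaussian, a contradiction.

The ingredients have precedents. Removing independent sources one at a time is the idea behind the theorem of Darmois (1953) and Skitovich (1954), and behind the uniqueness theory of Kagan, Linnik and Rao (1973). Salehkaleybar et al. (2020) read the causal order from sources that enter only one of the two variables. Cumulant relations that cancel two sources, an instance of Prony's method, are used to estimate coefficients under a known direction by Lewbel, Schennach and Zhang (2020) and by Nath and Yuan (2026). Our simplification is to put the cancelling arguments of both competing models into the same cumulant, so that no coefficient has to be recovered or shown to be unique.

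## 2 Preliminary

### 2.1 Latent-Variable Linear Non-Gaussian Acyclic Model

All three structures are covered by

$$
X=\lambda_1L+\eta'Y+E_X,\qquad Y=\lambda_2L+\eta X+E_Y,\qquad \eta\eta'=0. \tag{1}
$$

The *sources* $L,E_X,E_Y$ are mutually independent. The noise terms $E_X,E_Y$ are non-Gaussian, where constants count as Gaussian. We allow $L$ to be Gaussian. The edge $X\to Y$ is present when $\eta\ne0$, and $Y\to X$ is present when $\eta'\neq0$. Solving Eq. (1) gives

$$
X=\alpha_1L+E_X+\eta'E_Y,\qquad Y=\alpha_2L+\eta E_X+E_Y, \tag{2}
$$

with $\alpha_1=\lambda_1+\eta'\lambda_2$ and $\alpha_2=\lambda_2+\eta\lambda_1$.

As in Chen et al. (2024), the model requires that $L$ affect both variables: $\lambda_1,\lambda_2,\alpha_1,\alpha_2$ are nonzero. The condition on total effects cannot be dropped. If $\eta\ne0$ and $\alpha_2=0$, then Eq. (2) also has the form of a model with no edge and confounder $E_X$.

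### 2.2 Cumulants

**Definition 2.1** (Cumulants; Brillinger 2001). For random variables with finite $n$-th moments,

$$
\mathrm{Cum}(Z_1,\dots,Z_n)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{D\in\pi}\mathbb E\Big[\prod_{k\in D}Z_k\Big],
$$

where $\pi$ runs over the partitions of $\{1,\dots,n\}$.

We write $\mathcal C_n(S)$ for the cumulant of $n$ copies of $S$, and $\mathcal C_{i,j}$ for that of $i$ copies of $X$ and $j$ copies of $Y$. Whenever order $n$ is used, the sources are understood to have finite $n$-th moments.

Cumulants are symmetric and multilinear, and they vanish when the arguments split into two nonempty independent groups. Hence, if $Z_k=f_kL+g_kE_X+h_kE_Y$, then

$$
\mathrm{Cum}(Z_1,\dots,Z_n)=\Big(\prod_k f_k\Big)\mathcal C_n(L)+\Big(\prod_k g_k\Big)\mathcal C_n(E_X)+\Big(\prod_k h_k\Big)\mathcal C_n(E_Y). \tag{3}
$$

In particular, **a source that is missing from one argument contributes nothing.**

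## 3 Intuition

A source that enters $Y$ can be removed from $X$ by subtracting a multiple of $Y$. A source that enters $X$ alone survives every such subtraction unchanged. The noise $E_X$ is of the first kind exactly when $X\to Y$. For suitable $a$ and $b$, the cancellations are as follows.

| Structure | $X-aY$ | $X-bY$ | $X$ | What remains in Eq. (3) |
|---|---|---|---|---|
| $X\to Y$ | lacks $L$ | lacks $E_X$ | lacks $E_Y$ | nothing |
| otherwise | lacks $L$ | lacks $E_Y$ | | $E_X$, with coefficient $1$ |

Further arguments of the form $X-tY$ do not change the last column. They cannot restore a cancelled source, and in the second row they contain $E_X$ with coefficient $1$. A cumulant of order five or more thus has two spare positions, which can hold the cancelling arguments of a competing model.

## 4 Proposed Method

### 4.1 Source Cancellation

Define

$$
a=\frac{\alpha_1}{\alpha_2},\qquad b=\begin{cases}1/\eta&\text{if }X\to Y,\\ \eta'&\text{otherwise.}\end{cases} \tag{4}
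$$

**Theorem 4.1.** Let $X,Y$ follow the model of Section 2.1. For every $n\ge3$ and all real $t_4,\dots,t_n$,

$$
\mathrm{Cum}(X-aY,\;X-bY,\;X,\;X-t_4Y,\dots,X-t_nY)=
\begin{cases}0&\text{if }X\to Y,\\ \mathcal C_n(E_X)&\text{otherwise.}\end{cases}
$$

This is the only computation with the model that identifiability requires. All proofs are in the appendix.

### 4.2 Identifiability

The numbers $a,b$ are unknown, so we state a criterion that does not mention them. For $n\ge5$, let

$$
F_n(s,t,u,v)=\mathrm{Cum}(X-sY,\;X-tY,\;X-uY,\;X-vY,\;\underbrace{X,\dots,X}_{n-4}).
$$

This is a symmetric polynomial in $s,t,u,v$, whose coefficients are, up to sign, $n$-th order cumulants of the observed variables. Consider the condition

$$
\text{there exist } s,t\in\mathbb C \text{ such that } F_n(s,t,u,v)=0\text{ for all }u,v. \tag{$T_n$}
$$

Real $s,t$ would also suffice. We allow complex values so that the condition becomes a linear system in Section 4.4.

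**Theorem 4.2.** Let $X,Y$ follow the model of Section 2.1, and let $n\ge5$. If $X$ is a cause of $Y$, then $(T_n)$ holds. If $\mathcal C_n(E_X)\ne0$, the converse is also true.

Applied to both orderings of the variables, Theorem 4.2 identifies the structure from fifth-order cumulants whenever $\mathcal C_5(E_X)$ and $\mathcal C_5(E_Y)$ are nonzero. Letting the order vary removes this hypothesis and gives the main theorem.

**Theorem 4.3** (Main theorem). Let $X,Y$ follow the model of Section 2.1, with cumulants of all orders. Then $X$ is a cause of $Y$ if and only if $(T_n)$ holds for every $n\ge5$. Consequently, the higher-order cumulants of $(X,Y)$ determine whether $X\to Y$, $Y\to X$, or there is no edge.

### 4.3 Parameters Estimation

The main theorem does not depend on this subsection. We include it to recover the closed-form criteria of Chen et al. (2024, Theorems 4.1–4.3) at their original orders. For $i,j\ge1$, put

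$$
\Delta_{i,j}=\mathcal C_{i+1,j+1}^2-\mathcal C_{i,j+2}\,\mathcal C_{i+2,j}.
$$

When there is an edge, let $E$ be the noise of the cause. The shared sources are then $L$ and $E$, and the ratios of their coefficients in $Y$ to those in $X$ are $1/a$ and $1/b$. The direction statistic $\mathcal R_{X\to Y}$ of Chen et al. is $\mathcal C_3(X)$ minus the contributions of these two sources.

**Theorem 4.4.** Let $X,Y$ follow the model of Section 2.1, and let $i,j\ge1$.

1. With no edge, $\Delta_{i,j}=0$. With an edge, $\Delta_{i,j}\ne0$ if and only if $\mathcal C_{i+j+2}(L)\,\mathcal C_{i+j+2}(E)\neq0$.
2. Put $d_k=\mathcal C_{i+3-k,\,j+k}$ for $0\le k\le3$. If $d_1^2\ne d_0d_2$, then $1/a$ and $1/b$ are the roots of
$$
(d_1^2-d_0d_2)\theta^2+(d_0d_3-d_1d_2)\theta+(d_2^2-d_1d_3)=0 .
$$
3. With an edge, $\mathcal R_{X\to Y}=\mathrm{Cum}(X-aY,X-bY,X)$. It equals $0$ if $X\to Y$, and $\mathcal C_3(E_X)$ if $Y\to X$.

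Parts 1 and 3 also make explicit which source cumulants must be nonzero for the original tests to work.

### 4.4 Learning Algorithm

Checking $(T_n)$ requires no search. Put $c_k=\mathcal C_{n-k,k}$, $p=s+t$ and $q=st$. Multilinearity gives

$$
F_n(s,t,u,v)=r_0-(u+v)\,r_1+uv\,r_2,\qquad r_k=c_k-p\,c_{k+1}+q\,c_{k+2}.
$$

Every pair $(p,q)$ comes from some complex $s,t$. So $(T_n)$ says that the following three linear equations in $p,q$ have a solution:

$$
c_k=p\,c_{k+1}-q\,c_{k+2},\qquad k=0,1,2. \tag{5}
$$

For $n=5$, their coefficients are the entries of the matrix of Chen et al. (2025). Given exact cumulants of an order $n\ge5$ at which both noise cumulants are nonzero, the procedure is:

1. If Eq. (5) is solvable, return $X\to Y$.
2. If it is solvable after exchanging $X$ and $Y$, return $Y\to X$.
3. Otherwise, return no edge.

## 5 Examples

We work out two cases exactly. Let all three sources be uniform on $[-\tfrac12,\tfrac12]$. Their odd cumulants vanish, so tests of orders three and five carry no information. We take $n=6$ and measure cumulants in units of the common value $\mathcal C_6(L)=1/252$.

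**Case 1: no edge.** Let $X=L+E_X$ and $Y=L+E_Y$. For either ordering, $(c_0,\dots,c_4)=(2,1,1,1,1)$. Eq. (5) requires both $p-q=2$ and $p-q=1$, so both directions are rejected.

**Case 2: $X\to Y$.** Let $X=L+E_X$ and $Y=L+X+E_Y$. Then $(c_0,\dots,c_4)=(2,3,5,9,17)$, and $(p,q)=(\tfrac32,\tfrac12)$ solves Eq. (5). After exchanging the variables, $(c_0,\dots,c_4)=(66,33,17,9,5)$. The last two equations force $(p,q)=(3,2)$, and the first then reads $66=65$. The discrepancy is $\mathcal C_6(E_Y)$, as Theorem 4.1 predicts.

## 6 Discussion and Conclusion

The causal relationship between two confounded variables is identifiable because one cumulant cannot take two values. Earlier cumulant proofs recover or count the sources. They must therefore show that a system is nondegenerate, and they need each source to be visible at the chosen orders. Cancelling a source requires neither. The proofs of Theorems 4.1–4.3 use no condition on the cumulants of $L$, and they do not even use $a\ne b$.

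Under the nonvanishing conditions of the fifth-order rank argument, Sections A.1 and A.2 are the entire proof. Passing to arbitrary non-Gaussian noise with finite moments adds only the elementary Lemma A.1. In that generality the order cannot be bounded in advance, since a non-Gaussian law can match any finite number of Gaussian moments.

Our results concern exact cumulants. Choosing the order and testing Eq. (5) from a finite sample are left for future work.

## Appendix A: Proofs

Sections A.1–A.3 prove the main theorem. Section A.4 derives the closed-form criteria.

### A.1 Proof of Theorem 4.1

By Eqs. (2) and (4), $L$ is missing from $X-aY$.

1) Suppose $X\to Y$, so that $\eta'=0$ and $b=1/\eta$. Then $E_X$ is missing from $X-bY$, and $E_Y$ is missing from $X$. All three terms of Eq. (3) vanish.

2) Otherwise $\eta=0$ and $b=\eta'$. Then $E_Y$ is missing from $X-bY$. Since $Y$ does not contain $E_X$, every argument contains $E_X$ with coefficient $1$. Eq. (3) reduces to $\mathcal C_n(E_X)$. ∎

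### A.2 Proof of Theorem 4.2

1) Suppose $X\to Y$. Theorem 4.1 gives $F_n(a,b,u,v)=0$ for all $u,v$, so $(T_n)$ holds.

2) Otherwise, symmetry and Theorem 4.1 give

$$
F_n(s,t,a,b)=F_n(a,b,s,t)=\mathcal C_n(E_X)
$$

as an identity of polynomials in $s,t$. If $\mathcal C_n(E_X)\ne0$, then every pair $(s,t)$ fails at $(u,v)=(a,b)$, so $(T_n)$ is false. ∎

### A.3 Proof of Theorem 4.3

We need the degree-four case of a theorem of Marcinkiewicz (1939). To keep the proof self-contained, we include the classical argument (see Lukacs 1970), which is short in this degree.

**Lemma A.1.** If $S$ has moments of all orders and $\mathcal C_n(S)=0$ for all $n\ge5$, then $S$ is Gaussian.

*Proof.* Put $\kappa_n=\mathcal C_n(S)$ and $K(z)=\sum_{n=1}^4\kappa_nz^n/n!$. By the moment–cumulant relation, $\sum_n\mathbb E[S^n]z^n/n!$ is the Taylor series of $e^{K(z)}$, so it converges everywhere. Its even part shows that $\mathbb E\,e^{r|S|}\le2\,\mathbb E\cosh(rS)<\infty$ for all $r>0$. Dominated convergence then gives $\mathbb E\,e^{zS}=e^{K(z)}$ for all complex $z$.

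For real $x,y$ we have $|\mathbb E\,e^{(x+iy)S}|\le\mathbb E\,e^{xS}$, that is,

$$
0\ \ge\ \operatorname{Re}K(x+iy)-K(x)\ =\ -\tfrac12K''(x)\,y^2+\tfrac1{24}\kappa_4\,y^4 .
$$

Large $y$ gives $\kappa_4\le0$. Small $y$ gives $K''(x)=\kappa_2+\kappa_3x+\tfrac12\kappa_4x^2\ge0$ for all $x$. Together these force $\kappa_4=0$ and then $\kappa_3=0$. Thus $\mathbb E\,e^{iyS}=e^{i\kappa_1y-\kappa_2y^2/2}$. ∎

*Proof of the theorem.*

1) The "only if" part is the first statement of Theorem 4.2.

2) For the "if" part, $E_X$ is non-Gaussian, so Lemma A.1 gives some $n\ge5$ with $\mathcal C_n(E_X)\neq0$. Since $(T_n)$ holds, Theorem 4.2 gives $X\to Y$.

The conditions $(T_n)$ involve only cumulants of $(X,Y)$, so these cumulants decide whether $X\to Y$. With the variables exchanged, they decide whether $Y\to X$. If neither holds, there is no edge. ∎

### A.4 Proof of Theorem 4.4

Fix an order $m$. For $0<k<m$, Eq. (3) gives

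$$
\mathcal C_{k,m-k}=w_1a^k+w_2b^k. \tag{6}
$$

Here $w_1=\alpha_2^m\,\mathcal C_m(L)$, while $w_2=\eta^m\,\mathcal C_m(E_X)$ if $X\to Y$ and $w_2=\mathcal C_m(E_Y)$ otherwise.

1) With $m=i+j+2$, Eq. (6) yields

$$
\Delta_{i,j}=-w_1w_2\,(ab)^i(a-b)^2 .
$$

We have $a\ne0$. The difference $a-b$ is $-\lambda_2/(\eta\alpha_2)$ if $X\to Y$ and $\lambda_1/\lambda_2$ otherwise, so it is nonzero. Finally, $b=0$ exactly when there is no edge. This proves part 1.

2) Since $\Delta_{i+1,j}=d_1^2-d_0d_2\ne0$, part 1 shows that there is an edge, so $b\neq0$. Put $\theta_1=1/a$ and $\theta_2=1/b$. By Eq. (6), $d_k$ is a fixed linear combination of $\theta_1^k$ and $\theta_2^k$. Hence $d_{k+2}=(\theta_1+\theta_2)d_{k+1}-\theta_1\theta_2d_k$ for $k=0,1$. Solving these two equations gives

$$
\theta_1+\theta_2=\frac{d_1d_2-d_0d_3}{d_1^2-d_0d_2},\qquad \theta_1\theta_2=\frac{d_2^2-d_1d_3}{d_1^2-d_0d_2},
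$$

which is part 2.

3) By Eq. (3), $\mathcal C_3(X)$ is the sum of the contributions of the sources in $X$. Removing the two shared sources leaves $0$ if $X\to Y$, and $\mathcal C_3(E_X)$ if $Y\to X$. By Theorem 4.1 with $n=3$, these are also the values of $\mathrm{Cum}(X-aY,X-bY,X)$. ∎
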